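# Active Heteroscedastic Regression for Arbitrary Distributions

Claude

*Autonomous unpublished manuscript*

## Abstract

An active learner sees a large unlabeled sample, pays for $n$ labels, and must estimate a linear model in $d$ dimensions. We study this problem when the noise level is an unknown function $|\langle f^*,x\rangle|$ of the instance. Chaudhuri, Jain and Natarajan (2017) obtained squared error $O(\|f^*\|^2(1/n+d^2/n^2))$ from two rounds of queries when the instances are Gaussian. They asked for rates under general distributions.

We give such a rate for every distribution and every quadratic variance function, with the same two rounds and the same unlabeled sample size. The error is at most $(1+\epsilon)\Omega_\eta^2/n$. Here $\Omega_0^2/n$ is a lower bound for learners that know the noise, and $\Omega_\eta$ is the same quantity after the most useful $\eta=\tilde O(d/n)$ fraction of the distribution is removed. This fraction is optimal up to logarithms. For isotropic log-concave instances the bound is $\|f^*\|^2((1+\epsilon)/n+\tilde O(d^3/n^3))$. The general guarantee is statistical; if labels can be replicated, the algorithm reduces to semidefinite programming.

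## 1. Introduction

In active regression, a learner chooses which members of an unlabeled sample to send to a labeling oracle. When the noise level varies with the instance, a good choice favors instances with clean labels. The learner does not know which these are, and finding out uses the same label budget.

Chaudhuri et al. (2017) studied this problem with noise level $|\langle f^*,x\rangle|$. Their main result, Theorem 4, assumes $n^2$ Gaussian instances and gives error $O(\|f^*\|^2(1/n+d^2/n^2))$ in two rounds. They left general distributions as an open problem. Baby et al. (2023), also for Gaussian instances, showed that the same rate is the passive minimax rate up to logarithms.

Results for other distributions need other resources. Chaudhuri et al. (2015) attain the optimal design value for maximum likelihood estimation, using repeated queries and a first stage whose size depends on regularity constants. Sabato and Munos (2014) stratify the instance space, and Fontaine et al. (2021) estimate a separate variance for each instance. The closest result is that of Weltz et al. (2023). They learn a quadratic variance function on a finite set within a constant factor from $\tilde O(\kappa^2d^2)$ repeatable queries, where $\kappa$ is the ratio of the largest variance to the smallest.

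We remove the distributional assumption without paying $d^2$ labels. Our learner does not try to learn the variance everywhere. It builds a convex set of plausible variance functions and designs its second round for the worst of them. By the minimax theorem, it suffices that each plausible function overestimates the noise on only a small set, even if these sets together cover everything. The main difficulty is to build such a convex set from one label per instance. Table 1 summarizes the results.

| | Instances | Rounds | Squared error |
|---|---|---|---|
| Chaudhuri et al. (2017) | Gaussian | 2 | $O(\Vert f^*\Vert^2(\frac1n+\frac{d^2}{n^2}))$ |
| Baby et al. (2023) | Gaussian | passive | $\tilde\Theta(\Vert f^*\Vert^2(\frac1n+\frac{d^2}{n^2}))$ |
| Theorem 3 | arbitrary | 2 | $(1+\epsilon)\,\Omega_\eta^2/n$, with $\eta=\tilde O(d/n)$ |
| Corollary 1 | isotropic log-concave | 2 | $\Vert f^*\Vert^2(\frac{1+\epsilon}n+\tilde O(\frac{d^3}{n^3}))$ |

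*Table 1. Rates when the noise model is unknown, for fixed $\epsilon>0$.*

## 2. Problem Setup and Preliminaries

The pool $\mathcal U=\{x_1,\dots,x_m\}$ is drawn i.i.d. from an unknown distribution $\mathbb P$ on $\mathbb R^d$. We take $m=n^2$ and ignore any further instances. The labels are

$$y_i=\langle\beta^*,x_i\rangle+\sigma(x_i)g_i,\qquad \sigma(x)^2=x^TF^*x,\tag{1}$$

where the $g_i$ are independent standard normals. Both $\beta^*$ and $F^*\succeq0$ are unknown. The model of Chaudhuri et al. (2017) is the rank-one case $F^*=f^*f^{*T}$. The learner may query $n$ labels, at most one per instance unless stated otherwise.

Given a matrix $A\neq0$, the learner outputs an estimate $\hat\theta$ of $A\beta^*$. Taking $A=I$ gives the parameter error, and taking $A=(\mathbb E xx^T)^{1/2}$ gives the prediction error. A *two-round* learner submits one batch of queries, sees the labels, and submits a second batch. We write

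$$\mathcal R(\hat\theta)=\mathbb E\big[\|\hat\theta-A\beta^*\|^2\ \big|\ \text{pool and first round}\big].$$

The proof of Chaudhuri et al. (2017, Appendix B.8) likewise averages the error over the last batch of labels.

Our rates are expressed through

$$\Omega_\eta(\mathbb P)=\sup\big\{\langle A,G\rangle:\ \mathbb P\big(\|Gx\|>\sigma(x)\big)\le\eta\big\},\tag{2}$$

where $G$ ranges over matrices of the same shape as $A$, and $\langle A,G\rangle=\operatorname{tr}(A^TG)$. We write $\Omega_\eta(\mathcal U)$ when $\mathbb P$ is replaced by the uniform distribution on the pool.

**Remark 1.** At $\eta=0$, (2) is the classical dual form of the optimal design problem (Elfving, 1952; Studden, 1971). A positive $\eta$ lets an adversary first remove an $\eta$ fraction of the instances.

If $\mathbb P$ is not supported on a proper subspace, then $\Omega_\eta\to\Omega_0$ as $\eta\to0$. To see this, let $G_k$ be feasible for $\eta_k\to0$. By Fatou's lemma, every limit point is feasible for $\eta=0$. If $\|G_k\|\to\infty$ along a subsequence, a limit point $G\ne0$ of $G_k/\|G_k\|$ would satisfy $Gx=0$ almost surely, which is impossible.

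**Notation.** Fix $\epsilon,\delta\in(0,1)$ and let $\ell=\ln(8m/\delta)$. "With high probability" means with probability at least $1-e^{-3\ell}$. Positive absolute constants are denoted by $c,C,C_1,\dots$. For a function $s$ we write $s_i=s(x_i)$. A *Euclidean seminorm* is a function $x\mapsto\|Mx\|$. An algorithm outputs $0$ if one of its steps is infeasible.

## 3. Basic Idea: Noise Model Is Known Up to a Convex Set

We start with the limit that applies even when the noise is known. All proofs are in Appendix B.

**Theorem 1 (Lower Bound with Known Noise).** *Consider any learner that knows $F^*$ and makes at most $n$ adaptive queries, with repetitions allowed, in a pool of any size drawn from $\mathbb P$. Then*

$$\sup_{\beta^*}\mathbb E\|\hat\theta-A\beta^*\|^2\ge\Omega_0(\mathbb P)^2/n .$$

Now suppose that the first round has produced an estimate $b$ of $\beta^*$. The effective noise level of the residuals $y_i-\langle b,x_i\rangle$ is the Euclidean seminorm

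$$\tau(x)=\big(\sigma(x)^2+2\langle b-\beta^*,x\rangle^2\big)^{1/2}.\tag{3}$$

Algorithm 1 takes a convex set of candidates for $\tau^2$ and guards against all of them. Minimax designs for uncertain variances are a classical device; see Wiens (1998). The output corrects $b$ by inverse probability weighting (Horvitz and Thompson, 1952).

> **Algorithm 1** Pessimistic Design
>
> **Input:** set $R\subseteq[m]$ of instances with fresh labels, estimate $b$, convex set $\mathcal W\subseteq[0,\infty)^R$, budget $2\le n_2\le n$.
>
> 1. Over vectors $\mathbf c_i$ and numbers $\pi_i\in[1/m,1]$, $i\in R$, minimize $\sup_{w\in\mathcal W}\sum_i w_i\|\mathbf c_i\|^2/\pi_i$ subject to $\sum_i\mathbf c_ix_i^T=A$ and $\sum_i\pi_i\le n_2$.
> 2. Draw a set $\mathcal L$ of size at most $n_2$, with inclusion probabilities $\pi_i$, by dependent rounding (Srinivasan, 2001). Query its labels.
>
> **Output:** $\hat\theta=Ab+\sum_{i\in\mathcal L}\mathbf c_i\,(y_i-\langle b,x_i\rangle)/\pi_i$.

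**Lemma 1.** *Suppose that:*

1. *some $w\in\mathcal W$ has $w_i\ge\tau_i^2$ for all $i\in R$;*
2. *every $w\in\mathcal W$ has $w_i\le\gamma\sigma_i^2$ for at least $(1-\eta)m$ indices $i\in R$.*

*Then Algorithm 1 satisfies $\mathcal R(\hat\theta)\le\gamma\,\Omega_{\eta+n/m}(\mathcal U)^2/(n_2-1)$.*

The exceptional indices in condition 2 may depend on $w$. We can therefore verify the condition by uniform convergence. Quadratic forms have about $d^2/2$ parameters, but a multiplicative gap reduces their effective complexity to $\tilde O(d)$. The proof uses the stable sketches of Indyk (2006).

Call $S$ a *$q$-sample* of $R$ if it contains each element of $R$ independently with probability $q$.

**Lemma 2.** *Fix $R\subseteq[m]$, numbers $u_i\ge0$ and $\epsilon\in(0,1]$. Let $S$ be a $q$-sample of $R$. With high probability,*

$$q\,\#\{i\in R:s_i>(1+\epsilon)u_i\}\le2\,\#\{j\in S:s_j>u_j\}+Cd\ell^2/\epsilon^2$$

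*for all functions $s=(\sum_a s_a^p)^{1/p}$, where $p\in\{1,2\}$ and the $s_a$ are finitely many Euclidean seminorms.*

If labels can be replicated, these two lemmas are enough. We measure the variance at $\tilde O(d/\eta)$ random instances and let $\mathcal W$ consist of all quadratic forms that lie below the measurements.

**Theorem 2 (Active Regression with Replicated Labels).** *Suppose that repeated queries return independent labels. There is a two-round learner with budget $n$, which solves one linear and one semidefinite program of polynomial size, such that for all $\mathbb P,\beta^*,F^*$, with probability at least $1-\delta$,*

$$\mathcal R(\hat\theta)\le(1+\epsilon)\frac{\Omega_\eta(\mathbb P)^2}{n},\qquad\eta=\frac{Cd\ell^3}{\epsilon^5n}.$$

## 4. Estimating Noise: Algorithms and Guarantees

We return to one label per instance. A single residual can be far smaller than the noise level, so residuals cannot serve directly as upper bounds. We first find an estimate that is correct on most instances. We then control the size of its errors on the others.

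### 4.1. A Pilot Estimate

We fit the two conditional quantiles $\langle\beta^*,x\rangle\pm\sigma(x)$ by requiring calibration on a family of sets, in the spirit of multicalibration (Hébert-Johnson et al., 2018).

Let $\zeta=\epsilon/1000$ and $k=\lceil C\ell/\zeta^2\rceil$. Let $\mathcal Q$ consist of the functions $\langle b,x\rangle\pm\|\Theta x\|$ with $b\in\mathbb R^d$ and $\Theta\in\mathbb R^{k\times d}$. Let $\mathcal D$ consist of the sets $\{i:h_i>h'_i\}$ with $h,h'\in\mathcal Q$, and put $H=\ln|\mathcal D|+\ell$. Write $\Phi$ for the standard normal distribution function.

Given a labeled set $S_0$, call $h$ *$z$-calibrated* if, for every $D\in\mathcal D$ and $D_0=D\cap S_0$,

$$\begin{aligned}\#\{j\in D_0:y_j<h_j\}&\le(\Phi(z)+2\zeta)|D_0|+H/\zeta,\\ \#\{j\in D_0:y_j\le h_j\}&\ge(\Phi(z)-2\zeta)|D_0|-H/\zeta.\end{aligned}\tag{4}$$

The *pilot* picks any $(b,\Theta)$ such that $\langle b,x\rangle+z\|\Theta x\|$ is $z$-calibrated for both $z=\pm1$. It returns $b$ and $u_i=\frac{1+\epsilon/5}{1-\epsilon/5}\|\Theta x_i\|$.

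**Lemma 3.** *Let $S_0$ be a $q$-sample of $[m]$, and let $K_0=C_0d\ell^2/(\epsilon^4q)$. With high probability the pilot exists, and there is a set $E$ with $|E|\le K_0$ such that*

$$\tau_i\le u_i\le(1+\epsilon)\sigma_i\qquad\text{for all }i\notin E.$$

### 4.2. Controlling Underestimates

The set $E$ is unknown, and the ratio $\tau_i/u_i$ can be unbounded on it. This is dangerous because a design prefers instances with small $u_i$. We need a second moment bound on the ratio.

The reciprocal of a Gaussian has a first moment up to a logarithm. Testing against fresh residuals therefore gains one moment, and we test twice. Each test is converted into a set of instances to discard, using the greedy exhaustion argument from Nikishin's factorization theorem (Nikishin, 1970).

Put $T=\lceil\ell\rceil$ and $q=\epsilon n/(6Tm)$. For $p=1,2$, let $K_p=C_2\ell^{5/2}K_{p-1}$. In (5) we use $0^0=1$, and a positive number divided by zero is infinite.

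> **Algorithm 2** Noise Estimation
>
> **Input:** pool $\mathcal U$, label budget $n$, accuracy $\epsilon$.
>
> 1. Draw $S_0,\dots,S_{2T}$, each a $q$-sample of the indices not yet drawn. Abort if they contain more than $\epsilon n$ indices in total. Otherwise query them all.
> 2. Compute the pilot $(b,u)$ from $S_0$. Set $B=S_0$ and $r_j=y_j-\langle b,x_j\rangle$.
> 3. For $\nu=1,\dots,2T$, with $p=1$ if $\nu\le T$ and $p=2$ otherwise:
>    - (a) Let $\mathcal A_\nu$ be the set of Euclidean seminorms $s$ with
>      $$\Psi(s):=\sum_{j\in S_\nu\setminus B:\ s_j>u_j}\frac{s_j^p}{u_j^{p-1}|r_j|}\le C_1q\ell^2K_{p-1}.\tag{5}$$
>    - (b) While there are $s\in\mathcal A_\nu$ and $t\ge8$ for which $\{i\notin B:s_i>tu_i\}$ has more than $K_p/t^p$ elements, add that set to $B$.
>    - (c) Add $S_\nu$ to $B$.
>
> **Output:** $b$, $u$ and $B$.

**Lemma 4.** *Let $K=\ell K_2$, which is of order $d\ell^9m/(\epsilon^5n)$, and suppose $\epsilon n\ge C\ell$. For every fixed pool, with probability at least $1-\delta/2$, Algorithm 2 does not abort and:*

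1. *$|B|\le2K$;*
2. *$u_i\le(1+\epsilon)\sigma_i$ for all but $K$ indices;*
3. *$\tau_i^2\le(1+e_i)u_i^2$ for all $i\notin B$, where $e_i\ge0$ and $\sum_ie_i\le K$.*

### 4.3. Active Regression

All queries of Algorithm 2 are chosen before any label is seen, so they form a single round. Part 3 of Lemma 4 supplies the convex set for the second round.

> **Algorithm 3** Active Regression for an Arbitrary Distribution
>
> **Input:** pool $\mathcal U$, label budget $n$, accuracy $\epsilon$.
>
> 1. Run Algorithm 2 with accuracy $\epsilon/10$. Let $R=[m]\setminus B$, and let $K$ be as in Lemma 4 for this accuracy.
> 2. Set $\mathcal W=\{((1+e_i)u_i^2)_{i\in R}:\ e_i\ge0,\ \sum_ie_i\le K\}$.
> 3. Run Algorithm 1 with the remaining budget.
>
> **Output:** $\hat\theta$.

**Theorem 3 (Active Regression for an Arbitrary Distribution).** *For every distribution $\mathbb P$ on $\mathbb R^d$, every $\beta^*$ and every $F^*\succeq0$, Algorithm 3 queries at most $n$ distinct instances in two rounds. With probability at least $1-\delta$,*

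$$\mathcal R(\hat\theta)\le(1+\epsilon)\frac{\Omega_\eta(\mathbb P)^2}{n},\qquad\eta=\frac{Cd\ell^9}{\epsilon^6n}.$$

*The same holds for any fixed pool, with $\Omega_\eta(\mathcal U)$ in place of $\Omega_\eta(\mathbb P)$.*

**Remark 2.** The fraction $\eta$ does not depend on moments of $\mathbb P$, on the rank of $F^*$, or on the variance ratio. Zero variances are allowed. By Remark 1 and Theorem 1, the bound approaches the optimal constant for every fixed distribution that spans $\mathbb R^d$.

To compare with the Gaussian rate, call $\mathbb P$ *$\alpha$-regular* if:

- $\mathbb E xx^T\preceq I$;
- every one-dimensional marginal has density at most $1/\alpha$;
- every two-dimensional marginal has density at least $\alpha$ on the centered disc of radius $\alpha$.

Isotropic log-concave distributions are $\alpha$-regular for an absolute constant $\alpha$ (Lovász and Vempala, 2007). The definition also allows heavy tails.

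**Corollary 1.** *Let $d\ge2$, $A=I$ and $F^*=f^*f^{*T}$, and let $\mathbb P$ be $\alpha$-regular. For $\eta\le c_\alpha$,*

$$\|f^*\|\le\Omega_0(\mathbb P)\le\Omega_\eta(\mathbb P)\le\|f^*\|\big(1+C_\alpha\eta\sqrt d\big).$$

*If $n\ge C_\alpha d\ell^9/\epsilon^6$, then Algorithm 3 with accuracy $\epsilon/3$ satisfies, with probability at least $1-\delta$,*

$$\mathcal R(\hat\theta)\le\|f^*\|^2\left(\frac{1+\epsilon}{n}+\frac{C_\alpha\,d^3\ell^{18}}{\epsilon^{13}n^3}\right).$$

**Remark 3.** The dimension-free rate now begins at $n=\tilde O(d^{3/2})$, compared with $n\approx d^2$ in Theorem 4 of Chaudhuri et al. (2017), and its leading constant is optimal. For Gaussian instances, the order $d^3/n^3$ can also be read off by inserting the estimate of $f^*$ from Baby et al. (2023) into Lemma 5 of Chaudhuri et al. (2017). Both of those analyses use Gaussianity.

## 5. Lower Bounds

Theorem 3 concedes an $\tilde O(d/n)$ fraction of the distribution. A substantially smaller fraction is impossible, even if the factor $1+\epsilon$ is relaxed to a polylogarithm.

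**Theorem 4 (Necessity of Trimming).** *Let $d\ge4$, $n\ge Cd$ and $0<\eta\le d/n$. Consider either of the following settings:*

- *(a) two-round learners, with $F^*$ of rank one;*
- *(b) fully adaptive learners, with $F^*$ of any rank and $n\le cd^2$.*

*There are $\mathbb P$ and $A$ such that every learner with budget $n$ has an instance $(\beta^*,F^*)$ on which*

$$\frac{\Omega_\eta(\mathbb P)^2}{n}\le C\sqrt{\frac{\eta n}{d}}\cdot\frac dn\qquad\text{and}\qquad\Pr\Big(\|\hat\theta-A\beta^*\|^2\ge\frac{cd}{n}\Big)\ge\frac1{36}.$$

*This holds for pools of any size, and even if labels can be replicated.*

Part (a) is the model and protocol of Chaudhuri et al. (2017). Part (b) shows that, for general quadratic variances and $n\le cd^2$, further rounds cannot reduce the fraction.

## 6. Conclusions and Future Work

Two rounds of queries compete with the best known-noise design for any instance distribution, once an $\tilde O(d/n)$ fraction of that distribution is conceded. This fraction is optimal up to logarithms.

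Three limitations remain. We do not know a polynomial-time implementation of Algorithm 2, so the efficient result needs replicated labels. We have not optimized the powers of $\ell$ and $1/\epsilon$. Finally, for $A=I$ the bound is vacuous when a proper subspace carries all but an $\eta$ fraction of the mass, and a finer benchmark for such distributions would be useful.

## A. Technical Lemmas

**Lemma 5.** *Let $\mathcal D$ be a fixed family of subsets of $R$, and let $S$ be a $q$-sample of $R$. With probability at least $1-e^{-4\ell}$, every $D\in\mathcal D$ satisfies*

$$q|D|\le2|D\cap S|+8\ln|\mathcal D|+32\ell.$$

*Proof.* The Chernoff bound gives $\Pr(|D\cap S|<q|D|/2)\le e^{-q|D|/8}$. Take a union bound over the sets with $q|D|>8\ln|\mathcal D|+32\ell$. ∎

**Lemma 6.** *Let $V\subseteq[m]$ have at least $(1-\eta)m$ elements, and suppose that $\Omega=\Omega_{\eta+n/m}(\mathcal U)$ is finite. There are vectors $(\mathbf c_i)_{i\in V}$ with $\sum_i\mathbf c_ix_i^T=A$ and*

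$$N(\mathbf c):=\max\Big\{\sum_i\sigma_i\|\mathbf c_i\|,\ n\max_i\sigma_i\|\mathbf c_i\|\Big\}\le\Omega.$$

*Proof.* Let $\mathcal K_\omega=\{\sum_{i\in V}\mathbf c_ix_i^T:N(\mathbf c)\le\omega\}$. This is the sum of a fixed subspace and $\omega$ times a fixed compact convex set. So if $A\notin\mathcal K_\Omega$, then $A\notin\mathcal K_\omega$ for some $\omega>\Omega\ge0$. Separation and rescaling give a matrix $G$ with $\langle A,G\rangle=\omega$ and

$$\sum_{i\in V}\langle\mathbf c_i,Gx_i\rangle\le1\quad\text{whenever }N(\mathbf c)\le1.$$

This forces $Gx_i=0$ for all $i\in V$ with $\sigma_i=0$. Moreover, fewer than $n$ indices in $V$ have $\|Gx_i\|>\sigma_i$. Otherwise, setting $\mathbf c_i=Gx_i/(\sigma_i\|Gx_i\|)$ on $n$ of them and zero elsewhere would violate the display. Thus $G$ is feasible in the definition of $\Omega$, which contradicts $\omega>\Omega$. ∎

**Lemma 7.** *With high probability over the pool, $\Omega_\eta(\mathcal U)\le\Omega_{2\eta+Cd^2\ell/m}(\mathbb P)$ for all $\eta$.*

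*Proof.* The sets $\{x:x^T(G^TG-F^*)x>0\}$ form a class of VC dimension at most $d^2$. By the relative deviation bound for VC classes (Vapnik, 1998), with high probability each has $\mathbb P$-mass at most twice its empirical mass plus $Cd^2\ell/m$. ∎

## B. Proofs

### B.1. Proof of Theorem 1

Fix $G$ with $\|Gx\|\le\sigma(x)$ almost surely, and give $\beta^*$ the prior $\mathcal N(0,tI)$. Each query depends on $\beta^*$ only through earlier labels. The posterior is therefore the Gaussian posterior for the queried points $x_j$ viewed as a fixed design. The smallest posterior risk equals the risk of the best linear estimator for that design, namely

$$\rho=\min_{\mathbf c}\Big\{\sum_j\sigma_j^2\|\mathbf c_j\|^2+t\Big\|A-\sum_j\mathbf c_jx_j^T\Big\|_F^2\Big\}.$$

For the minimizer, Cauchy–Schwarz gives

$$\langle A,G\rangle=\sum_j\langle\mathbf c_j,Gx_j\rangle+\Big\langle A-\sum_j\mathbf c_jx_j^T,\,G\Big\rangle\le\sqrt\rho\,\sqrt{n+\|G\|_F^2/t}.$$

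The same holds for $-G$, so the Bayes risk is at least $\langle A,G\rangle^2/(n+\|G\|_F^2/t)$. Let $t\to\infty$ and take the supremum over $G$. ∎

### B.2. Proof of Lemma 1

We may assume that $\Omega=\Omega_{\eta+n/m}(\mathcal U)$ is finite.

*The objective bounds the risk.* Add a dummy index to make $\sum_i\pi_i$ an integer. Dependent rounding gives indicators $\xi_i$ with means $\pi_i$, a fixed sum and nonpositive pairwise covariances. Their covariance matrix has zero row sums, so by diagonal dominance it is at most $2\operatorname{diag}(\pi)$. Since $\sum_i\mathbf c_ix_i^T=A$,

$$\hat\theta-A\beta^*=\sum_i\Big(\frac{\xi_i}{\pi_i}-1\Big)\mathbf c_i\langle\beta^*-b,x_i\rangle+\sum_i\frac{\xi_i}{\pi_i}\mathbf c_i\sigma_ig_i .$$

Hence $\mathcal R(\hat\theta)\le\sum_i\tau_i^2\|\mathbf c_i\|^2/\pi_i$. By condition 1, this is at most the objective of Step 1.

*The objective is small.* For each $V\subseteq R$ with $|V|\ge(1-\eta)m$, take $\mathbf c^V$ from Lemma 6 and extend it by zero. With $0/0=0$, set

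$$\pi_i^V=\max\{1/m,\ (n_2-1)\sigma_i\|\mathbf c_i^V\|/\Omega\},\qquad\omega_i^V=\|\mathbf c_i^V\|^2/\pi_i^V.$$

The pair $(\mathbf c^V,\pi^V)$ is feasible, and $\sum_i\sigma_i^2\omega_i^V\le\Omega^2/(n_2-1)$. By condition 2, each $w\in\mathcal W$ has some $V$ with $\langle w,\omega^V\rangle\le\gamma\Omega^2/(n_2-1)$.

For a bilinear function on a simplex times a convex set, the minimum and the supremum can be exchanged (Sion, 1958). So there is one probability vector $\lambda$ with

$$\sum_V\lambda_V\langle w,\omega^V\rangle\le\gamma\Omega^2/(n_2-1)\qquad\text{for all }w\in\mathcal W.$$

The function $\|\mathbf c\|^2/\pi$ is jointly convex. The feasible pair $\sum_V\lambda_V(\mathbf c^V,\pi^V)$ therefore has objective at most $\gamma\Omega^2/(n_2-1)$.

Finally, the minimum in Step 1 is attained. The objective is lower semicontinuous, and it bounds $\mathbf c_i$ at every index where some $w_i$ is positive. The other $\mathbf c_i$ enter only through the linear constraint. ∎

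### B.3. Proof of Lemma 2

Write $s_a(x)=\|M_ax\|$. Take independent standard Gaussian vectors $\gamma_a$ and scalars $g'_a$. Set $v=\sum_aM_a^T\gamma_a$ if $p=2$, and $v=\sum_aM_a^T\gamma_a/g'_a$ if $p=1$. For every $x$, the variable $\langle v,x\rangle$ is then Gaussian or Cauchy with scale $s(x)$. Rescale $v$ by a constant so that $|\langle v,x\rangle|$ has median $s(x)$.

The event $|\langle v,x_i\rangle|>(1+\epsilon/2)u_i$ has probability at least $1/2+c\epsilon$ if $s_i>(1+\epsilon)u_i$. It has probability at most $1/2-c\epsilon$ if $s_i\le u_i$. Take $k=\lceil C\ell/\epsilon^2\rceil$ independent copies of $v$, and let $D$ be the set of $i\in R$ for which a majority of these events occur. By Hoeffding's inequality and a union bound over $i$, some realization satisfies

$$\{i\in R:s_i>(1+\epsilon)u_i\}\subseteq D\subseteq\{i\in R:s_i>u_i\}.$$

Let $\mathcal D$ be the family of all such majority sets, for arbitrary vectors $v_1,\dots,v_k$. It does not depend on $s$ or $S$. Each vector selects the points $(x_i,u_i)$ lying in a union of two homogeneous halfspaces of $\mathbb R^{d+1}$. Sauer's lemma gives $|\mathcal D|\le(m+1)^{2(d+1)k}$. Now apply Lemma 5. ∎

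### B.4. Proof of Theorem 2

We may assume $\eta<1$, since otherwise $\Omega_\eta=\infty$. It suffices to prove the bound for small $\epsilon$ with a factor $1+C\epsilon$.

Let $k'=\lceil C\ell/\epsilon^2\rceil$ and $q=\epsilon n/(2k'm)$. Draw a $q$-sample $S$ of $[m]$ and query each element $k'$ times. Abort if this needs more than $\epsilon n$ labels; with high probability it does not. With high probability, the sample means $\bar y_j$ and slightly inflated sample deviations $\hat\sigma_j$ satisfy

$$|\bar y_j-\langle\beta^*,x_j\rangle|\le\epsilon\sigma_j,\qquad\sigma_j\le\hat\sigma_j\le(1+\epsilon)\sigma_j\qquad(j\in S).$$

By linear programming, find $b$ with $|\bar y_j-\langle b,x_j\rangle|\le\epsilon\hat\sigma_j$ on $S$. Then $\tau_j\le t_j:=(1+3\epsilon)\hat\sigma_j\le(1+7\epsilon)\sigma_j$ on $S$. Run Algorithm 1 with $R=[m]$ and

$$\mathcal W=\{(x_i^TQx_i)_i:\ Q\succeq0,\ x_j^TQx_j\le t_j^2\text{ for all }j\in S\}.$$

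This set contains $\tau^2$. Apply Lemma 2 with thresholds $(1+7\epsilon)\sigma_i$. Every $w\in\mathcal W$ then has $w_i\le(1+C\epsilon)\sigma_i^2$ outside a set of size $Cd\ell^2/(\epsilon^2q)$. Lemmas 1 and 7 give the bound, since $n/m$ and $d^2\ell/m$ are $O(d\ell/n)$.

By conic duality, Step 1 amounts to minimizing $\sum_{j\in S}\lambda_jt_j^2$ over $\lambda\ge0$, $\omega$ and feasible $(\mathbf c,\pi)$, subject to

$$\|\mathbf c_i\|^2\le\omega_i\pi_i,\qquad\sum_i\omega_ix_ix_i^T\preceq\sum_{j\in S}\lambda_jx_jx_j^T.$$

This is a semidefinite program of polynomial size. ∎

### B.5. Proof of Lemma 3

*Counting.* The condition $h_i>h'_i$ is a semialgebraic condition on the three numbers $\langle b-b',x_i\rangle$, $\|\Theta x_i\|^2$ and $\|\Theta'x_i\|^2$. It is therefore determined by the signs of $O(1)$ polynomials of bounded degree in $2d(k+1)$ parameters. By Warren's bound (Warren, 1968), $M$ polynomials of bounded degree in $v$ variables have at most $(CM)^v$ sign patterns. Hence $H\le Cd\ell^2/\epsilon^2$.

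*Existence.* By the Johnson–Lindenstrauss lemma, there is $\Theta^*\in\mathbb R^{k\times d}$ such that $\tilde\sigma_i=\|\Theta^*x_i\|$ lies in $[(1-\zeta)\sigma_i,(1+\zeta)\sigma_i]$ for all $i$. Put $\Delta=\epsilon/10$. For the six values $z\in\{\pm1,\pm1\pm\Delta\}$, let $h^z=\langle\beta^*,\cdot\rangle+z\tilde\sigma\in\mathcal Q$. For every $j$, including those with $\sigma_j=0$,

$$\Pr(y_j<h_j^z)\le\Phi(z)+\zeta,\qquad\Pr(y_j\le h_j^z)\ge\Phi(z)-\zeta.$$

Condition on $S_0$. Since $\zeta|D_0|+H/\zeta\ge2\sqrt{H|D_0|}$, Hoeffding's inequality shows that each inequality in (4) fails for $h^z$ with probability at most $e^{-8H}$. So, except with probability $12e^{-8\ell}$, each $h^z$ is $z$-calibrated. In particular, the pilot exists.

*Accuracy.* For $z=\pm1$, let $\hat h^z=\langle b,x\rangle+z\|\Theta x\|$ be the fitted function, and let $D=\{i:\hat h_i^z>h_i^{z+\Delta}\}$. On $D$, the event $y_j\le h_j^{z+\Delta}$ implies $y_j<\hat h_j^z$. Using (4) for both functions, together with $\Phi(z+\Delta)-\Phi(z)\ge5\zeta$, we get $|D\cap S_0|\le2H/\zeta^2$. The same argument applies to $\{i:h_i^{z-\Delta}>\hat h_i^z\}$.

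By Lemma 5, the union $E$ of these four sets has size at most $CH/(\zeta^2q)\le K_0$. Outside $E$ we have $|\hat h_i^z-h_i^z|\le\Delta\tilde\sigma_i$ for both signs. Adding and subtracting gives

$$|\langle b-\beta^*,x_i\rangle|\le\Delta\tilde\sigma_i,\qquad\big|\|\Theta x_i\|-\tilde\sigma_i\big|\le\Delta\tilde\sigma_i.$$

Thus $\tau_i\le(1+2\Delta)\sigma_i$ and $(1-2\Delta)\sigma_i\le\|\Theta x_i\|\le(1+2\Delta)\sigma_i$. It follows that

$$\tau_i\le u_i\le\frac{(1+2\Delta)^2}{1-2\Delta}\,\sigma_i\le(1+\epsilon)\sigma_i.\qquad∎$$

### B.6. Proof of Lemma 4

The batches contain at most $\epsilon n/2$ indices in expectation, and at most $\epsilon n$ with high probability. We analyze the process without the abort rule and add this failure probability at the end.

Condition on $S_0$ and its labels, and assume the conclusion of Lemma 3. For $p=0,1,2$, consider the property

$$\#\{i\notin B:\tau_i>tu_i\}\le K_p/t^p\qquad\text{for all }t\ge1.\tag{$I_p$}$$

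It is preserved when $B$ grows, and $(I_0)$ holds by Lemma 3. For $p\ge1$, property $(I_p)$ implies that $u_i=0$ forces $\tau_i=0$ outside $B$. It also implies that the $k$-th largest value of $(\tau_i/u_i)^p$ above $1$ is at most $K_p/k$. Thus, for $p=0,1,2$, it gives

$$\sum_{i\notin B:\ \tau_i>u_i}(\tau_i/u_i)^p\le\ell K_p.\tag{6}$$

Fix an iteration $\nu$. Let $R=[m]\setminus B$ at its start, and let $S=S_\nu\cap R$. Given the earlier batches and their labels, $S$ is a $q$-sample of $R$, and the labels in $R$ are fresh.

**Step 1: if $(I_{p-1})$ holds, then $\tau\in\mathcal A_\nu$ with conditional probability at least $0.8$.**

The residual $r_j$ has law $\mathcal N(\mu_j,\sigma_j^2)$, where $\tau_j^2=\sigma_j^2+2\mu_j^2$. Suppose $\tau_j>0$. We claim that $r_j$ has density at most $1/\tau_j$ on $[-\tau_j/4,\tau_j/4]$. If $\sigma_j\ge\tau_j/2$, this is immediate. Otherwise the interval lies at distance at least $\tau_j/3$ from $\mu_j$, and a normal density at distance $a$ from its mean is at most $1/(4a)$.

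It follows that $\Pr(\tau_j/|r_j|\ge z)\le4/z$ for all $z>0$. So, with probability at least $0.9$, all these ratios are below $40m$. Also $\mathbb E\min(\tau_j/|r_j|,40m)\le C\ell$. By (6), the version of $\Psi(\tau)$ with truncated ratios has mean at most $Cq\ell^2K_{p-1}$. Markov's inequality proves Step 1 when $C_1$ is large enough.

**Step 2: mixtures of accepted seminorms are rarely large.**

With high probability, $|g_i|\le C\sqrt\ell$ for all $i$. Then $|r_j|\le C\sqrt\ell\,\tau_j\le C\sqrt\ell\,u_j$ for all $j\in S\setminus E$.

Let $s^p=\sum_a\lambda_as_a^p$, where $s_a\in\mathcal A_\nu$, $\lambda_a>0$ and $\sum_a\lambda_a\le1$. If $j\in S\setminus E$ and $s_j>2u_j$, then

$$\sum_a\lambda_a\,s_a(x_j)^p\,\mathbf 1\{s_a(x_j)>u_j\}\ge s_j^p-u_j^p>u_j^p.$$

Such an index contributes at least $1/(C\sqrt\ell)$ to $\sum_a\lambda_a\Psi(s_a)$; its contribution is infinite if $u_j=0$. By (5), there are at most $Cq\ell^{5/2}K_{p-1}$ such indices.

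Apply Lemma 2 to $R\setminus E$, with thresholds $2u_i$ and $\epsilon=1$, and then add back $E$. Recall that $|E|$ and $d\ell^2/q$ are at most $K_0$. For large enough $C_2$, with high probability every such mixture satisfies

$$\#\{i\in R:s_i>4u_i\}\le M:=K_p/64.\tag{7}$$

**Step 3: the loop in (b) discards at most $M$ indices.**

Each pass adds at least one index, so the loop terminates. Let its successive choices be $(s_a,t_a)$, with disjoint discarded sets $Z_a$. Put $\lambda_a=(4/t_a)^p\le1/2$. Then

$$|Z_a|>K_p/t_a^p\ge2M\lambda_a,\qquad\lambda_as_a(x_i)^p>(4u_i)^p\quad(i\in Z_a).$$

By (7), any initial segment with $\sum_a\lambda_a\le1$ has $\sum_a|Z_a|\le M$. Suppose the sum of the $\lambda_a$ ever exceeds $1/2$. At the first such moment it is at most $1$, while $\sum_a|Z_a|>M$. This is a contradiction. So the full sum is at most $1/2$, and at most $M$ indices are discarded.

**Step 4: conclusion.**

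Suppose $\tau\in\mathcal A_\nu$. When the loop ends, $(I_p)$ holds for $t\ge8$. It also holds for $1\le t\le8$, because $|E|\le K_0\le K_p/64$.

By Step 1, the first $T$ iterations establish $(I_1)$ except with probability $5^{-T}$. The next $T$ then establish $(I_2)$ except with the same probability. Together with the $2T+3$ high-probability events used above, the total failure probability is at most

$$2\cdot5^{-T}+(2T+3)e^{-3\ell}\le3e^{-\ell}\le\delta/2.$$

Step 3 gives $|B|\le\epsilon n+2TK_2/64\le2K$, since $K\ge n$. Part 2 follows from Lemma 3. Part 3 follows from (6) with $p=2$, taking $e_i=(\tau_i^2/u_i^2-1)_+$ when $u_i>0$ and $e_i=0$ otherwise. ∎

### B.7. Proof of Theorem 3

The first round uses at most $\epsilon n/10$ labels. The second uses only the remaining budget and avoids $B$, which contains every instance already queried.

We may assume $\eta<1$, so that $n\ge Cd\ell^9/\epsilon^6$. Put $\epsilon'=\epsilon/10$ and work on the event of Lemma 4. Its third part gives condition 1 of Lemma 1.

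For any $w\in\mathcal W$, at most $K/\epsilon'$ indices have $e_i>\epsilon'$. By the first two parts of Lemma 4, the inequality $w_i\le(1+\epsilon')^3\sigma_i^2$ therefore holds for at least $m-4K/\epsilon'$ indices of $R$. Since $n\le K$ and $n_2-1\ge(1-2\epsilon')n$, Lemma 1 gives

$$\mathcal R(\hat\theta)\le\frac{(1+\epsilon')^3}{1-2\epsilon'}\cdot\frac{\Omega_{\eta_0}(\mathcal U)^2}{n}\le(1+\epsilon)\frac{\Omega_{\eta_0}(\mathcal U)^2}{n},\qquad\eta_0=\frac{5K}{\epsilon'm}.$$

Here $\eta_0=O(d\ell^9/(\epsilon^6n))$, which proves the claim for a fixed pool. Lemma 7 transfers it to $\mathbb P$, because $d^2\ell/m\le d\ell/n$. ∎

### B.8. Proof of Corollary 1

Constants in this proof depend on $\alpha$. If $f^*=0$, only $G=0$ is feasible. Otherwise we may rescale so that $\|f^*\|=1$. The choice $G=f^*f^{*T}$ gives $\Omega_0\ge1$.

Let $G$ be feasible for $\Omega_\eta$, with $\eta>0$. Write $x=tf^*+z$ with $z\perp f^*$. Put $v=Gf^*$, $G'=G(I-f^*f^{*T})$ and $\gamma=\|G'\|_F$. Outside a set of probability at most $\eta$,

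$$\|tv+G'z\|\le|t|.\tag{8}$$

*Instances near the noiseless hyperplane.* Fix $\rho\le\alpha/2$. The slab $\{|t|\le\rho\}$ has probability between $c\rho$ and $2\rho/\alpha$. For each unit vector $e\perp f^*$, the two-dimensional density bound shows that $|\langle e,z\rangle|\ge\alpha/4$ with probability at least $c$, conditionally on the slab.

If $\gamma>0$, write $\|G'z\|^2=\gamma^2\sum_k\lambda_k\langle e_k,z\rangle^2$, with unit vectors $e_k\perp f^*$ and a probability vector $\lambda$. The variable $\sum_k\lambda_k\mathbf 1\{|\langle e_k,z\rangle|\ge\alpha/4\}$ lies in $[0,1]$ and has conditional mean at least $c$. Hence, for a smaller constant $c$,

$$\mathbb P(|t|\le\rho,\ \|G'z\|\ge c\gamma)\ge c\rho.$$

For $\rho=2\eta/c$, some point of this event satisfies (8). This gives $\gamma\le C\eta(1+\|v\|)$.

*Instances far from the hyperplane.* We have $\mathbb P(|t|\ge\alpha/4)\ge c$ and $\mathbb E\|G'z\|^2\le\gamma^2$. For small $\eta$, some point therefore satisfies (8), $|t|\ge\alpha/4$ and $\|G'z\|\le C\gamma$. This gives $\|v\|\le1+C\gamma$.

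For $\eta\le c_\alpha$, the two bounds imply $\gamma\le C\eta$. Thus

$$\operatorname{tr}G\le\|v\|+\sqrt d\,\gamma\le1+C\eta\sqrt d.$$

The risk bound follows from Theorem 3 and the inequality $(1+a)^2\le1+\epsilon/3+4a^2/\epsilon$. ∎

### B.9. Proof of Theorem 4

**The distribution.** Let $h=\lfloor d/4\rfloor$. Instances have the form $(w,z)\in\mathbb R^h\times\mathbb R^{2h+1}$, padded with zeros. The matrix $A$ extracts the first block, and the noise level depends only on $z$. Let $z_0$ be the first basis vector of the second block. The distribution $\mathbb P$ is an equal mixture of:

- the points $(w,z_0)$ with $w$ uniform on $\{\pm1\}^h$, where the noise level is $1$;
- the points $(\pm\sqrt h\,e_a,z_{aj})$, with a uniform sign, *row* $a\in[h]$ and index $j\in[J]$, where the noise level is $\sigma_{aj}$.

In both constructions below, each row contains an index with noise level $\sigma_*$.

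**The benchmark.** Let $G=[G_1\ G_2]$ be feasible for $\Omega_\eta$, with $G_1$ acting on the first block. If the constraint holds at both $(w,z)$ and $(-w,z)$, then $\|G_1w\|\le\sigma(w,z)$.

Thus $\|G_1w\|\le1$ for all but a $4\eta$ fraction of sign vectors. The Paley–Zygmund inequality gives $\|G_1w\|^2\ge\|G_1\|_F^2/2$ for at least a $1/12$ fraction. Since $\eta\le d/n<1/48$, we get $\|G_1\|_F^2\le2$.

Each atom of the second component has mass $1/(4hJ)$. So $\|G_1e_a\|\le\sigma_*/\sqrt h$ for all but $4\eta hJ$ rows. Applying Cauchy–Schwarz to the exceptional rows,

$$\Omega_\eta(\mathbb P)\le\sigma_*\sqrt h+\sqrt{8\eta hJ}.\tag{9}$$

**The learner's error.** Give the first block of $\beta^*$ the prior $\mathcal N(0,I_h)$, set its other coordinates to zero, and draw $F^*$ independently as described below. Let $I_a$ be the sum of $w_a^2/\sigma^2$ over all queries, with $0/0=0$. Given $F^*$ and the transcript, the posterior is Gaussian, and coordinate $a$ has variance at least $1/(1+I_a)$.

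We will show that, in expectation, at least half of the rows have $I_a\le Cn$. Then at least a quarter do with probability at least $1/3$. On that event the posterior covariance has trace at least $cd/n$. By Anderson's inequality and Paley–Zygmund, the squared error is at least half of this trace with conditional probability at least $1/12$. So the error is at least $cd/n$ with probability at least $1/36$ under the prior, and hence on some fixed instance.

**Part (a).** Let $W=\lceil\sqrt{d/(\eta n)}\rceil$ and $J=W\lceil C_3n/h\rceil$. Draw $t_1,\dots,t_h$ independently and uniformly from $\{\frac12,\frac32,\dots,J-\frac12\}$. Put $z_{aj}=(0,e_a,je_a)$. Let $f^*$ vanish on the first block and equal $(1,-t/\sqrt W,\mathbf 1/\sqrt W)$ on the second. Then

$$\sigma_{aj}=|j-t_a|/\sqrt W,\qquad\sigma_*^2=1/(4W),$$

and (9) gives $\Omega_\eta^2\le Cd\sqrt{\eta n/d}$.

Condition on the pool and the learner's randomness, which fixes the first-round queries. Split the possible values of each $t_a$ into windows of $W$ consecutive values. Call a pair of a row and a window *quiet* if

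$$\sum\min\{1,\ W^2/\operatorname{dist}(j,\text{window})^2\}\le c_0,$$

where the sum is over the first-round queries in that row. Each query contributes at most a constant in total over all windows. There are at least $C_3n$ pairs, so at most $1/8$ of them fail to be quiet when $C_3$ is large compared with $1/c_0$.

Fix a quiet pair, and fix $\beta^*$ and the parameters of the other rows. Moving $t_a$ within the window changes each first-round noise level in that row by a relative amount of at most $W/\operatorname{dist}(j,\text{window})$. The Kullback–Leibler divergence between the two laws of the first-round labels is therefore at most $Cc_0$. For small $c_0$, their total variation distance is at most $1/8$. The same holds for the list of queries in both rounds, which is a function of those labels.

Let $N_{aj}$ count the queries to row $a$ and index $j$, and let $N_a=\sum_jN_{aj}$. Then

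$$I_a\le n+I'_a,\qquad I'_a=hW\sum_j\frac{N_{aj}}{(j-t_a)^2}.$$

The sum of $(j-t)^{-2}$ over all half-integers $t$ is below $10$. For a fixed query list, the average of $I'_a$ over a window is thus at most $10hN_a$. Compare the query list with its law at one reference point of the window. Markov's inequality then gives $\Pr(I'_a>80hN_a)\le1/8+1/8$, given that $t_a$ lies in a quiet window.

At most $1/8$ of the rows have $N_a>8n/h$. In expectation, therefore, at least half of the rows have $I_a\le641n$.

**Part (b).** Let $J=\lceil8n/h\rceil$, which is at most $h$ when $n\le cd^2$. Draw $i_1,\dots,i_h$ independently and uniformly from $[J]$. Put $z_{aj}=(0,e_a,e_j)$. For $z=(t,z',z'')$, define the quadratic form

$$\sigma^2=t^2+\tfrac12\Big\|\sum_az'_ae_{i_a}-z''\Big\|^2.$$

Then $\sigma_{aj}=\mathbf 1\{j\ne i_a\}$ and $\sigma_*=0$. By (9), $\Omega_\eta^2\le C\eta n\le Cd\sqrt{\eta n/d}$.

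At most $2n/J\le h/4$ rows receive $J/2$ or more queries. Until $i_a$ is hit, it is conditionally uniform on the indices not yet tried in row $a$. So a query to a row with no hit and fewer than $J/2$ earlier queries hits $i_a$ with probability at most $2/J$. The expected number of such hits is at most $2n/J\le h/4$.

Every other row has $I_a\le n+hJ/2\le6n$, and in expectation these make up at least half of the rows. ∎
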